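# NEGATIVE CURVATURE, ERROR BOUNDS, AND THE WIDTH OF MEAN CONVEX DOMAINS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Ye, and later He and Sun, showed that one direction of uniformly negative curvature at each infeasible point yields an error bound. We show that $q$ such directions force the whole infeasible set to lie near a set of codimension $q$. Let $f\le M$ be continuous on $\mathbb R^n$ and $C^2$ on $U=\{f>0\}$, with $q$ Hessian eigenvalues at most $-2\delta<0$ throughout $U$. Then $U$ can be mapped continuously into an $(n-q)$-dimensional polyhedron in $U$, moving points by at most $C_q\sqrt{M/\delta}$. If $n\ge 2q+1$ and the polyhedron may leave $U$, every constant larger than $1$ works, and this is sharp. As a consequence, a closed domain in $\mathbb R^n$, $n\ge2$, with nonempty $C^2$ boundary of mean curvature at least $n-1$ has a continuous self-map whose image has dimension at most $n-2$ and whose Euclidean displacement is bounded by an absolute constant. The existence of such a map, with a constant depending on $n$, was conjectured by Gromov.

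**Key words.** error bound, second-order condition, engulfing, Urysohn width, mean convex domain

**AMS subject classifications.** 49J52, 53C23, 57N30, 90C26

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuous, and write $S:=\{f\le 0\}$ and $U:=\{f>0\}$. Denote the eigenvalues of a symmetric matrix by $\lambda_1\le\dots\le\lambda_n$. For $1\le q\le n$ and $\delta>0$ we study the condition

$$f\in C^2(U)\quad\text{and}\quad \lambda_q(\nabla^2f(x))\le-2\delta\quad\text{for all }x\in U. \tag{1.1}$$

For $q=1$ this is the smooth Euclidean form of the second-order condition of Wu and Ye [17] and He and Sun [8], which followed work of Huang and Ng [9]. It implies

$$\operatorname{dist}^2(x,S)\le \gamma\max\{f(x),0\}, \tag{1.2}$$

where $\gamma$ is a constant multiple of $1/\delta$. No bound on the derivatives of $f$ or on their moduli of continuity is needed.

If $f\le M$, then (1.2) says that $U$ contains no ball of radius much larger than $\rho:=\sqrt{M/\delta}$. The example

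$$f(x)=M-\delta(x_1^2+\dots+x_q^2) \tag{1.3}$$

suggests a stronger conclusion, since here $U$ is a tube of radius $\rho$ around a subspace of dimension $n-q$. Does (1.1) always give a continuous map $R$ on $U$ such that

$$\dim R(U)\le n-q\quad\text{and}\quad |R(x)-x|\le C\rho\quad\text{for all }x\in U? \tag{1.4}$$

We call (1.4) a *width bound*. The fibers of $R$ have diameter at most $2C\rho$, so (1.4) bounds the Urysohn $(n-q)$-width of $U$. Morse theory, as in the argument of Andreotti and Frankel [1, 11], explains the number $n-q$. It gives no metric estimate, because gradient trajectories may travel arbitrarily far.

A question of the same kind is known in geometry. Gromov conjectured that a domain $Y\subset\mathbb R^n$ whose boundary has mean curvature at least $n-1$ admits a continuous map $R:Y\to Y$ with image of dimension at most $n-2$ and displacement at most $c_n$. The expected best value is $c_n=1$. See the introduction of [15], and [6, 7] for the surrounding problems. The topological statement without metric control is due to Sha [13] and Wu [16]. For $n=3$, Wang and Zhu [15] bounded the Urysohn $1$-width, more generally for manifolds of nonnegative Ricci curvature.

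In this paper we prove (1.4) for all $n$ and $q$, with $R(U)\subset U$ and with $C$ depending only on $q$. For $n\ge2q+1$ any $C>2$ works, and any $C>1$ works if $R$ may leave $U$. The last bound is sharp. These results come from a stronger form of (1.2): the feasible set can be stretched, by a controlled amount, over an entire polyhedron of dimension less than $q$ on which $f$ is bounded. In section 5 we deduce the existence of Gromov's map with $c_n$ independent of $n$.

All distances are Euclidean. We make no claim about the inner path metric of a domain. We obtain the constant $1$, up to an arbitrarily small error, for maps of $Y$ into $\mathbb R^n$ with $n\ge5$; we do not obtain it for self-maps.

## 2. Thin sets and pushes

Fix $n$ and $q$. A *polyhedron in* an open set $\Omega\subset\mathbb R^n$ is the union of a rectilinear simplicial complex that lies in $\Omega$ and is locally finite there. It is closed in $\Omega$. We use three standard facts (see [10] for background):

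- Every open subset of $\mathbb R^n$ has a locally finite triangulation.
- A locally finite complex has a subdivision finer than any given open cover.
- A collapse of compact polyhedra becomes, after subdivision, a finite sequence of elementary simplicial collapses.

**DEFINITION 2.1.** *A set is* thin *if it is covered by countably many smooth images of open subsets of Euclidean spaces of dimension less than $q$. A* push in *an open set $O$ is the final map of a smooth isotopy of $\mathbb R^n$ that starts at the identity and is supported in a compact subset of $O$.*

Diffeomorphisms preserve thinness. The next lemma is a localized form of the basic deformation of Morse theory.

**LEMMA 2.2.** *Let $O$ be open, $u\in C^2(O)$, and $0\le b\in C^\infty(\mathbb R^n)$. Suppose that*
$$Q:=\{x\in O\cap\operatorname{supp}b:\ 0\le u(x)\le b(x)\}$$
*is compact and that $\lambda_q(\nabla^2u-t\nabla^2b)<0$ on $Q$ for all $t\in[0,1]$. Let $K$ be a thin, relatively closed subset of $O$ on which $u<b$. Then there is a push $h$ in $O$ such that $u<0$ on $h(K)$.*

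*Proof.* Choose compact sets with $Q\subset\operatorname{int}N$, $N\subset\operatorname{int}N'$, and $N'\subset O$, such that the eigenvalue condition holds on $N'$. Let $\chi\ge0$ be smooth, supported in $\operatorname{int}N'$, and equal to $1$ near $N$. Every $v\in C^\infty(\mathbb R^n)$ sufficiently $C^2$-close to $u$ on $N'$ satisfies

(a) $\lambda_q(\nabla^2v-t\nabla^2b)<0$ on $N'$ for $t\in[0,1]$;

(b) $v<b$ on $K\cap N'$;

(c) $Q':=\{x\in N'\cap\operatorname{supp}b:0\le v\le b\}\subset N$.

By Sard's theorem we can also arrange that $v>u$ on $N'$ and that $0$ is a regular value of $v$. Now add $b\ell$ to $v$, where $\ell$ is a small generic linear function. This makes $T:=v/b$ a Morse function on $\{b>0\}$. Since $\nabla b=0$ wherever $b=0$, we retain the property

$$\nabla v(x)\ne0\quad\text{whenever }v(x)=b(x)=0. \tag{2.1}$$

Let $\Phi_s$ be the flow of $V:=\chi(v\nabla b-b\nabla v)$. It fixes $\{b=0\}$ pointwise. On $\{b>0\}$ we have $V=-\chi b^2\nabla T$, and along trajectories

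$$\frac{dT}{ds}=-\chi\,|\nabla v-T\nabla b|^2. \tag{2.2}$$

In particular, $\{v<0\}$ is forward invariant.

The set
$$Z:=\{(x,t)\in Q'\times[0,1]: v(x)=tb(x),\ \nabla v(x)=t\nabla b(x)\}$$
is compact. By (2.1), each of its elements has $b(x)>0$, so $x$ is a nondegenerate critical point of $T$ and $t=T(x)$. Hence $Z$ is finite. At such a point $V$ has a hyperbolic zero with linearization $-b(\nabla^2v-t\nabla^2b)$. By (a), its stable manifold has dimension at most $n-q$. Let $W$ be the union of these stable manifolds.

We claim that a trajectory starting in $(Q'\cap\{b>0\})\setminus W$ enters $\{v<0\}$. Otherwise it stays in $Q'$, where $\chi=1$, and $T$ decreases to some $t\in[0,1]$. The right side of (2.2) is then integrable and Lipschitz in $s$, so it tends to zero. Every limit point $x$ of the trajectory thus satisfies $(x,t)\in Z$. The limit set is connected and $Z$ is finite, so the trajectory converges and lies in $W$. This contradiction proves the claim.

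The difference set $W-K$ is covered by countably many smooth images of dimension at most $n-1$, so it has measure zero. Choose a small vector $e\notin W-K$ and put $h_0(x):=x+\chi(x)e$. For small $e$, this is a push that preserves $N'$, we have $v<b$ on $h_0(K)\cap N'$, and $\chi=1$ on $h_0^{-1}(N)$. Consequently $h_0(K)\cap Q'$ is a compact subset of $\{b>0\}\setminus W$. By the claim and compactness, some $\Phi_s$ with $s>0$ maps it into $\{v<0\}$.

The other points of $h_0(K)\cap N'$ already satisfy $v<0$. The points of $K\setminus N'$ satisfy $u<0$ and are not moved. Since $u<v$ on $N'$, the push $h:=\Phi_s\circ h_0$ has the required property. ∎

The next two lemmas are classical tools of engulfing; see Stallings [14].

**LEMMA 2.3.** *Let a compact polyhedron $B\subset\mathbb R^n$ collapse to $B'$, and let $G\supset B'$ and $O\supset B\setminus B'$ be open. Then $g(G)\supset B$ for some push $g$ in $O$.*

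*Proof.* By induction it suffices to treat an elementary simplicial collapse. Thus $B=B'\cup\sigma$, where $\sigma$ is the join of a vertex $v$ and the opposite face $\tau$, and $\sigma\cap B'$ is the join of $v$ and $\partial\tau$.

For $x\in\sigma$, let $\mu(x)$ be the least of its barycentric coordinates at the vertices of $\tau$. Then $\sigma\cap B'=\{\mu=0\}$, so $\{\mu\le\eta\}\subset G$ for some $\eta>0$. Let $e$ be the vector from the barycenter of $\tau$ to $v$. Choose a smooth $\chi\ge0$ with compact support in $O\setminus B'$ and with $\chi=1$ on $\{\mu\ge\eta\}$. The time-one map of $\chi e$ fixes $B'$ and sends $\sigma$ into $\{\mu\le\eta\}$. Take $g$ to be its inverse. ∎

**LEMMA 2.4.** *Let $K$ be the $(q-1)$-skeleton of a triangulation of an open set $\Omega$. Then $\Omega\setminus K$ deformation retracts onto a polyhedron in $\Omega$ of dimension at most $n-q$, each point remaining in a simplex that contains it.*

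*Proof.* In the barycentric subdivision, let $P$ be the subcomplex spanned by the barycenters of simplices of dimension at least $q$. Then $\dim P\le n-q$. Every simplex of the subdivision is the join of a face in $K$ and a face in $P$, one of which may be empty. Move points toward $P$ along the joining segments. ∎

## 3. Width bounds in arbitrary dimension

We assume (1.1) throughout this section and the next. Constants denoted by $c_n$, $c_n'$, $c_n''$ depend only on $n$.

The idea is to lower the graph of a function lying above $f|_K$ by one family of disjoint bumps at a time, as in the bumping method of Andreotti and Grauert [2]. The margin $\delta$ in (1.1) lets the bumps have a fixed size, and $n+1$ families suffice to halve the level. Each family confines the motion to cubes, however long the trajectories inside those cubes may be.

**LEMMA 3.1.** *Let $a>0$, and let $K$ be a thin, relatively closed subset of $U$ on which $f<2a$. There is a smooth isotopy $h^t$, $0\le t\le1$, of $\mathbb R^n$, starting at the identity, such that*

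(i) *$h^t$ is the identity outside $U_a:=\{a/2<f<4a\}$;*

(ii) *$|h^t(x)-x|\le c_n'\sqrt{a/\delta}$ for all $x$ and $t$;*

(iii) *$f<a$ on $h^1(K)$.*

*Proof.* For $i=0,\dots,n$, let $G_i$ be the set of points having no coordinate in $\mathbb Z+i/(n+1)$. Each $G_i$ is a disjoint union of open unit cubes. These sets cover $\mathbb R^n$, since each of the $n$ coordinates excludes at most one index.

Fix a smooth $\mathbb Z^n$-periodic partition of unity $\chi_0,\dots,\chi_n$ with $\operatorname{supp}\chi_i\subset G_i$. Let $\Lambda>0$ bound the operator norms of the Hessians of its partial sums. Put
$$L:=\sqrt{\Lambda a/\delta},\qquad \psi_i(x):=2a-a\sum_{j<i}\chi_j(x/L).$$
Then $2a=\psi_0\ge\dots\ge\psi_{n+1}=a$ and $\|\nabla^2\psi_i\|\le\delta$.

Suppose that $K$ has been moved to a set $K_i$ on which $f<\psi_i$. For each component $\Gamma$ of $LG_i$, apply Lemma 2.2 to $K_i\cap O$, with
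$$O=\Gamma\cap U_a,\qquad u=f-\psi_{i+1},\qquad b=\psi_i-\psi_{i+1}.$$
The set $Q=\{x\in\Gamma\cap\operatorname{supp}b:\psi_{i+1}\le f\le\psi_i\}$ is compact, because $\operatorname{supp}b$ misses $\partial\Gamma$. Also, $u-tb$ is $f$ minus a convex combination of $\psi_i$ and $\psi_{i+1}$, so its $q$th Hessian eigenvalue is at most $-\delta$.

The resulting pushes have disjoint, locally finite supports. Together they move $K_i$ to a set $K_{i+1}$ on which $f<\psi_{i+1}$. Indeed, a point of $K_i$ outside all the sets $O$ has $b=0$ or $f\le a/2$, and so already satisfies this inequality.

Each of the $n+1$ stages moves points by at most $\sqrt n\,L$. Composing them proves the lemma with $c_n'=(n+1)\sqrt{n\Lambda}$. ∎

**THEOREM 3.2.** *Assume (1.1). Let $M>0$, and let $K$ be a thin, relatively closed subset of $U$ on which $f\le M$. There is a smooth embedding $R:U\to U\setminus K$, homotopic in $U$ to the identity, such that*

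$$|R(x)-x|\le c_n\sqrt{\min\{f(R(x)),M\}/\delta}\quad\text{for all }x\in U. \tag{3.1}$$

*Proof.* Put $a_j:=2^{-j}M$ and $K_0:=K$. Apply Lemma 3.1 successively with $a=a_j$, $j\ge0$. This gives isotopies $h_j^t$ with final maps $h_j$, and sets $K_{j+1}:=h_j(K_j)$ on which $f<a_j=2a_{j+1}$. Define
$$R:=\lim_{j\to\infty}h_0^{-1}\circ h_1^{-1}\circ\dots\circ h_j^{-1}\quad\text{on }U.$$
Since $h_j$ is the identity on $\{f\ge4a_j\}$, the sequence is eventually constant near each point of $U$. Hence $R$ is an injective local diffeomorphism of $U$ into itself. Using $h_j^t$ in place of $h_j$ gives a homotopy from the identity to $R$.

If $R(x)\in K$, then $x\in K_{j+1}$ for all large $j$, which contradicts $f(x)>0$. Thus $R(U)$ misses $K$.

Finally, suppose that $R(x)\ne x$. Let $j$ be the least index whose factor moves its argument when $R(x)$ is evaluated. Then $R(x)\in U_{a_j}$, so $a_j\le2\min\{f(R(x)),M\}$. Moreover,
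$$|R(x)-x|\le c_n'\sum_{i\ge j}\sqrt{a_i/\delta}\le4c_n'\sqrt{a_j/\delta}.$$
This proves (3.1). ∎

*Remark* 3.1. Let $R:U\to\mathbb R^n$ be continuous and move points by at most $D$. If the closed ball $B(y,D)$ lies in $U$, then $y\in R(U)$, by Brouwer's theorem applied to $x\mapsto y+x-R(x)$. Therefore the case $K=\{y\}$, $M=f(y)$ of Theorem 3.2 gives the error bound (1.2), with $\gamma=c_n^2/\delta$.

**THEOREM 3.3.** *Assume (1.1), and suppose that $f$ is bounded above. There is a continuous map $R:U\to U$, homotopic to the identity, whose image lies in a polyhedron in $U$ of dimension at most $n-q$ and which satisfies*
$$|R(x)-x|\le c_n''\sqrt{f(R(x))/\delta}\quad\text{for all }x\in U.$$

*Proof.* Triangulate $U$ so finely that every simplex $\Delta$ satisfies $\max_\Delta f\le2\min_\Delta f$ and $\delta(\operatorname{diam}\Delta)^2\le\min_\Delta f$. Apply Theorem 3.2 to the $(q-1)$-skeleton, and follow the resulting embedding by the retraction of Lemma 2.4. The estimate holds with $c_n''=\sqrt2c_n+1$. ∎

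## 4. Sharp bounds in high dimension

When $n\ge2q+1$, we can first move $K$ by a homotopy with an almost optimal bound, and then replace that homotopy by a diffeomorphism with almost no loss. Write $I:=[0,1]$.

**LEMMA 4.1.** *Assume (1.1). Let $\Omega$ be either $U$ or $\mathbb R^n$. Let $K$ be a polyhedron in $\Omega$ of dimension less than $q$ on which $f\le M$, where $M>0$, and put $\rho=\sqrt{M/\delta}$. For every $\varepsilon>0$ and all sufficiently small $a>0$, there is a proper continuous map $F:K\times I\to\Omega$ such that*
$$F(y,0)=y,\qquad f(F(y,1))<a,\qquad |F(y,s)-y|\le\rho+\varepsilon.$$

*Proof.* Choose $0<\delta'<\delta$ and $\eta>0$ with $\sqrt{(M+2q\eta)/\delta'}<\rho+\varepsilon/2$, and let $0<a<\eta/2$. Put
$$D(y,c):=\{x\in U:f(x)+\delta'|x-y|^2<c\}.$$

We claim that every continuous map $\gamma$ of a closed $j$-ball into $D(y,c)$, where $j<q$ and the boundary is mapped into $\{f<a\}$, is homotopic in $D(y,c+\eta)$, relative to the boundary, to a map into $\{f<a\}$.

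After a small perturbation, $\gamma$ is smooth in the interior of the ball. Choose $a'\in(0,a)$ such that $f<a'$ on the image of the boundary. By mollifying $\max\{s,0\}$, obtain a smooth convex function $\beta$ that vanishes for $s\le-\eta/2$ and equals $s$ for $s\ge\eta/2$. Then $0\le\beta'\le1$, and $s\le\beta(s)\le s+\eta/2$ for $s\ge-\eta/2$. Set
$$O:=D(y,c+\eta)\cap\{f>a'\},\qquad u:=f-a,\qquad b(x):=\beta(c-\delta'|x-y|^2).$$
The compact set $\{x\in\operatorname{supp}b:a\le f\le a+b\}$ lies in $O$, since on it $f+\delta'|x-y|^2\le a+c+\eta/2$. We have $\nabla^2b\ge-2\delta'\mathrm{Id}$, so the eigenvalue condition of Lemma 2.2 holds. The part of the image of $\gamma$ in $O$ is thin and relatively closed, and $u<b$ there. The rest of the image lies in $\{f\le a'\}$. The isotopy supplied by Lemma 2.2 proves the claim.

Subdivide $K$ so that all simplices have diameter less than $\varepsilon/2$ and those meeting $\{f\ge a\}$ lie in $U$. Make the mesh so small that, whenever $y$ and $y'$ lie in one simplex,
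$$\delta'|y-y'|^2<\eta\quad\text{and}\quad D(y',c)\subset D(y,c+\eta)\ \text{ for }c\le M+2q\eta.$$
Choose a point $y_\Delta$ in each simplex $\Delta$. On simplices contained in $\{f<a\}$, put $F(y,s)=y$. On the others, define $F$ by induction on $j=\dim\Delta$, so that
$$F(\Delta\times I)\subset D(y_\Delta,M+(2j+2)\eta),\qquad F(\Delta\times\{1\})\subset\{f<a\}.$$
At the inductive step, $F$ is prescribed on the $j$-ball $(\Delta\times\{0\})\cup(\partial\Delta\times I)$. Its values there lie in $D(y_\Delta,M+(2j+1)\eta)$, and the boundary of this ball is mapped into $\{f<a\}$. The claim gives the required extension to $\Delta\times I$.

The distance estimate follows from the choice of $\delta'$ and $\eta$. The set $\{f\ge a\}$ is closed in $\mathbb R^n$ and contained in $\Omega$, so only finitely many nonstationary simplices meet any bounded set. Together with the distance estimate, this shows that $F$ is proper. ∎

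The following lemma is the general position case of Bing's radial engulfing [3]. We give a proof in order to keep track of the constant.

**LEMMA 4.2.** *Let $n\ge2q+1$, let $G\subset\Omega$ be open sets, and let $K$ be a polyhedron in $\Omega$ of dimension less than $q$. Suppose that $F:K\times I\to\Omega$ is continuous and proper, and that*
$$F(y,0)=y,\qquad F(y,1)\in G,\qquad \operatorname{diam}F(\{y\}\times I)\le D\quad(y\in K).$$
*For every $\varepsilon>0$ there is a diffeomorphism $g$ of $\Omega$, isotopic to the identity, such that $K\subset g(G)$ and $|g(x)-x|\le D+\varepsilon$ for all $x\in\Omega$.*

*Proof.* Triangulate $K\times I$ finely, and approximate $F$ by a map that is affine on each simplex. Keep the values at the vertices in $K\times\{0\}$. Choose the other vertex values successively, each outside the affine hull of any $2q+1$ values already fixed. This is possible because $2q<n$. A sufficiently close approximation, still denoted by $F$, is proper into $\Omega$, maps $K\times\{1\}$ into $G$, and has tracks of diameter less than $D+\varepsilon/3$.

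This map is injective. Indeed, if two points have the same image, subtracting their barycentric expressions gives an affine relation among at most $2q+2$ vertex values. By our choice, the coefficients at all vertices outside $K\times\{0\}$ vanish. The remaining coefficients vanish because $F$ is the inclusion on $K\times\{0\}$. Thus $F$ is a closed piecewise linear embedding.

For a simplex $\Delta$ of $K$, put $B_\Delta:=F(\Delta\times I)$. The open sets $V\subset K$ with $\operatorname{diam}F(V\times I)<D+\varepsilon/3$ cover $K$. After repeated star refinement of this cover and a subdivision of $K$, we have

$$\operatorname{diam}(B_{\Delta_1}\cup\dots\cup B_{\Delta_m})<D+\varepsilon/3 \tag{4.1}$$

whenever $m\le q$ and consecutive simplices intersect. Choose a locally finite family of open sets $N_\Delta\subset\Omega$, each containing $B_\Delta$ and lying within distance $\varepsilon/3$ of it, such that disjoint simplices have disjoint sets $N_\Delta$.

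Put $X_{-1}:=F(K\times\{1\})$ and $X_j:=X_{j-1}\cup\bigcup_{\dim\Delta=j}B_\Delta$. Start with $G_{-1}:=G$, and suppose that an open set $G_{j-1}$ contains $X_{j-1}$. For the $j$-simplices $\Delta$, the sets $B_\Delta\setminus X_{j-1}$ are pairwise disjoint, locally finite, and closed in $\Omega\setminus X_{j-1}$. They therefore have pairwise disjoint open neighborhoods $O_\Delta\subset N_\Delta\setminus X_{j-1}$. Each $B_\Delta$ collapses to
$$B_\Delta\cap X_{j-1}=F\big((\Delta\times\{1\})\cup(\partial\Delta\times I)\big).$$
Lemma 2.3 gives pushes in the sets $O_\Delta$, which combine to a diffeomorphism $g_j$ of $\Omega$ with $G_j:=g_j(G_{j-1})\supset X_j$.

Set $g:=g_{q-1}\circ\dots\circ g_0$. Then $g(G)\supset K$. A point is moved successively in at most $q$ of the sets $O_\Delta$. Consecutive sets intersect, and hence so do their simplices. The displacement estimate follows from (4.1). ∎

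**THEOREM 4.3.** *Assume (1.1) and $n\ge2q+1$. Let $\Omega$, $K$, $M$, and $\rho$ be as in Lemma 4.1. For every $\varepsilon>0$ there is a smooth embedding $R:U\to\Omega\setminus K$, homotopic in $\Omega$ to the inclusion, such that for all $x\in U$,*
$$|R(x)-x|\le\begin{cases}\rho+\varepsilon&\text{if }\Omega=\mathbb R^n,\\ 2\rho+\varepsilon&\text{if }\Omega=U.\end{cases}$$

*Proof.* Apply Lemma 4.1 with $\varepsilon/4$, taking $a$ so small that $c_n\sqrt{a/\delta}\le\varepsilon/4$. The tracks of $F$ have diameter at most $2\rho+\varepsilon/2$. If $\Omega=\mathbb R^n$, replace each track by the segment with the same endpoints. The new homotopy is proper, and its tracks have diameter at most $\rho+\varepsilon/4$.

Apply Lemma 4.2 with $\varepsilon/4$ and $G=\Omega\cap\{f<a\}$ to obtain $g$. The set $K':=g^{-1}(K)\cap U$ is thin and closed in $U$, and $f<a$ on it. Theorem 3.2 gives an embedding $R_0:U\to U\setminus K'$ that moves points by at most $\varepsilon/4$. Take $R:=g\circ R_0$. ∎

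**THEOREM 4.4.** *Assume (1.1) and $f\le M$ on $\mathbb R^n$, where $M>0$. Put $\rho=\sqrt{M/\delta}$.*

(i) *There is a continuous map $R:U\to U$, homotopic to the identity, whose image lies in a polyhedron in $U$ of dimension at most $n-q$ and which moves points by at most $C_q\rho$. The constant $C_q$ depends only on $q$. If $n\ge2q+1$, it can be replaced by any number larger than $2$.*

(ii) *If $n\ge2q+1$, then for every $\varepsilon>0$ there is a continuous map of $U$ into a polyhedron in $\mathbb R^n$ of dimension at most $n-q$ which moves points by at most $\rho+\varepsilon$.*

*Proof.* If $n\ge2q+1$, apply Theorem 4.3 to the $(q-1)$-skeleton of a fine triangulation of $\Omega$, and then apply Lemma 2.4. For the finitely many dimensions $q\le n\le2q$, use Theorem 3.3. ∎

*Remark* 4.1. The number $\rho$ in (ii) is optimal. For $f=M-\delta|x|^2$, Remark 3.1 shows that a continuous map with displacement at most $D<\rho$ has an interior point in its image.

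The dimension $n-q$ is also optimal. For (1.3), restrict a map of bounded displacement to the axis $\mathbb R^{n-q}$ and project its image back to the axis. By Brouwer's theorem the composite is onto, whereas the projection of a polyhedron of smaller dimension has measure zero.

## 5. Width bounds for mean convex domains

We now apply Theorem 4.4 to functions of the distance to a hypersurface. These functions have corners, and smoothing corners can reduce the number of negative eigenvalues; compare Diederich and Fornæss [4]. The next lemma, which adapts Richberg's gluing method [12], gives a condition under which no eigenvalue is lost.

A pair $(\xi,A)$ is an *upper jet* of $g$ at $x$ if
$$g(x+h)\le g(x)+\langle\xi,h\rangle+\tfrac12\langle Ah,h\rangle+o(|h|^2).$$
For a compactly supported probability measure $\mu$ on such pairs and for $\beta\ge0$, put
$$A_\beta(\mu):=\int A\,d\mu-\beta\operatorname{Cov}_\mu(\xi),$$
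where $\operatorname{Cov}_\mu(\xi)$ is the covariance matrix of $\xi$.

**LEMMA 5.1.** *Let $g$ be continuous on an open set $W$. For each $x\in W$, let $J_x$ be a nonempty set of upper jets of $g$ at $x$, and suppose that the graph of $x\mapsto J_x$ is compact over compact subsets of $W$. Suppose that for every $x$ and every Borel probability measure $\mu$ on $J_x$,*

$$\lambda_q(A_\beta(\mu))<-2\delta\quad\text{for some }\beta\ge0. \tag{5.1}$$

*Then for every continuous $e:W\to(0,\infty)$ there is $f\in C^2(W)$ with $g-e<f<g$ and $\lambda_q(\nabla^2f)<-2\delta$.*

*Proof.* For each $z\in W$ there are $\eta_z,\beta_z>0$ such that $\lambda_q(A_{\beta_z}(\mu))<-2\delta$ for every $\mu$ supported within distance $\eta_z$ of $J_z$. Otherwise there would be measures supported within $1/k$ of $J_z$ for which the inequality fails with $\beta=k$. Since $A_\beta$ decreases with $\beta$, a weak limit of a subsequence would violate (5.1).

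For $x$ near $z$, the set $J_x$ lies within $\eta_z/2$ of $J_z$. Choose a locally finite cover of $W$ by compact sets $E_k$, each contained in such a neighborhood of a point $z_k$.

Given $x\in W$, take $(\xi,A)\in J_x$ and consider
$$p(x+h):=g(x)+\langle\xi,h\rangle+\tfrac12\langle Ah,h\rangle+\tau|h|^2-\gamma$$
on a closed ball $B\subset W$ centered at $x$. Choose $\tau>0$, then the radius, and then $\gamma>0$ sufficiently small. We may assume that $B$ meets only those $E_k$ that contain $x$, and that

(a) $p(x)<g(x)$, $p\ge g-\gamma$ on $B$, $p>g+\gamma$ on $\partial B$, and $2\gamma<e$ on $B$;

(b) if $B$ meets $E_k$, then $(\nabla p,\nabla^2p)$ stays within $\eta_{z_k}$ of $J_{z_k}$ on $B$.

Select a locally finite family $(B_i,p_i,\gamma_i)$ for which the sets $\operatorname{int}B_i\cap\{p_i<g\}$ cover $W$. Choose $b_i\ge1/\gamma_i$ such that $b_i\ge\beta_{z_k}$ whenever $B_i$ meets $E_k$. Define $f(x)$ as the solution $s$ of

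$$\sum_{i:\,x\in B_i}\big(1+b_i(s-p_i(x))\big)_+^3=1. \tag{5.2}$$

The left side vanishes for very negative $s$ and is strictly increasing where positive. It is at least $1$ at $s=\min_{i:x\in B_i}p_i(x)<g(x)$. Hence the solution exists, is unique, and satisfies $f<g$. A nonzero term gives $f>p_i-1/b_i\ge g-2\gamma_i>g-e$.

On the open set $\{(x,s):s<g(x)\}$, the $i$th term vanishes for $x$ near $\partial B_i$, by (a). The left side of (5.2) is therefore $C^2$ there, and the implicit function theorem gives $f\in C^2(W)$.

Put $s_i:=(1+b_i(f-p_i))_+\le1$, and let $w_i$ be the probability weights proportional to $b_is_i^2$. Differentiating (5.2) gives $\nabla f=\sum w_i\nabla p_i$ and
$$\nabla^2f=\sum w_i\nabla^2p_i-\sum w_i\frac{2b_i}{s_i}(\nabla p_i-\nabla f)\otimes(\nabla p_i-\nabla f),$$
where the sums run over the nonzero terms of (5.2). On $E_k$ this is at most $A_{\beta_{z_k}}(\mu)$, where $\mu$ gives mass $w_i$ to $(\nabla p_i,\nabla^2p_i)$. The conclusion follows from (b). ∎

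From now on, $n\ge2$ and $Y\subset\mathbb R^n$ is a *closed $C^2$ domain*, that is, a closed subset that is an $n$-dimensional submanifold with nonempty $C^2$ boundary. It need not be bounded or connected.

At $p\in\partial Y$, let $\nu$ be the inner unit normal and $\Pi$ the orthogonal projection onto $\nu^\perp$. Let $\mathrm{II}$ be the shape operator, extended by $\mathrm{II}\nu=0$. The mean curvature is $H:=\operatorname{tr}\mathrm{II}$, with the sign for which the unit ball has $H=n-1$. Put $d:=\operatorname{dist}(\cdot,\partial Y)$.

**LEMMA 5.2.** *Let $x\in\operatorname{int}Y$, let $p$ be a nearest boundary point, and write $d=d(x)$. Then $\mathrm{II}\le\Pi/d$ at $p$. For every $t\in\mathbb R$, the pair*
$$\Big(\nu,\ -t^2\,\mathrm{II}+\frac{(1-t)^2}{d}\,\Pi\Big)$$
*is an upper jet of the distance function at $x$.*

*Proof.* The inequality holds because $B(x,d)\subset Y$ touches the boundary at $p$. For small $h$, the boundary contains a point
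$$p+t\Pi h+\big(\tfrac12t^2\langle \mathrm{II}h,h\rangle+o(|h|^2)\big)\nu.$$
Since $x=p+d\nu$, the distance of this point from $x+h$ is
$$d+\langle\nu,h\rangle-\tfrac12t^2\langle \mathrm{II}h,h\rangle+\frac{(1-t)^2}{2d}|\Pi h|^2+o(|h|^2).\qquad∎$$

**THEOREM 5.3.** *Let $Y\subset\mathbb R^n$, $n\ge2$, be a closed $C^2$ domain with $H\ge n-1$.*

(i) *There is a continuous map $R:Y\to Y$, homotopic to the identity, whose image lies in a polyhedron in $\operatorname{int}Y$ of dimension at most $n-2$ and which satisfies $|R(x)-x|\le C$ for all $x\in Y$. Here $C$ is an absolute constant. If $n\ge5$, it can be replaced by any number larger than $2$.*

(ii) *If $n\ge5$, then for every $\varepsilon>0$ there is a continuous map of $Y$ into a polyhedron in $\mathbb R^n$ of dimension at most $n-2$ which moves points by at most $1+\varepsilon$. The number $1$ cannot be decreased.*

*Proof.* Taking traces in Lemma 5.2 gives $d\le1$ on $Y$. Fix $r>1$ and $0<\delta<1$, and put $g:=r^2-(r-d)^2$ on $W:=\operatorname{int}Y$. This is an increasing function of $d$. Apply Lemma 5.2 with $t=r/(r-d)$. Each nearest point to $x$ yields the upper jet of $g$ given by

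$$\xi=2(r-d)\nu,\qquad A=-2\,\mathrm{Id}+B,\qquad B:=\frac{2r}{r-d}(\Pi-r\,\mathrm{II}). \tag{5.3}$$

Here

$$B\nu=0\quad\text{and}\quad\operatorname{tr}B\le0. \tag{5.4}$$

Let $J_x$ consist of the jets (5.3). The compactness assumption of Lemma 5.1 holds because the boundary is closed and $C^2$.

We verify (5.1) for $q=2$. Let $\mu$ be a probability measure on $J_x$, and write $\bar B:=\int B\,d\mu$ and $\Sigma:=\operatorname{Cov}_\mu(\xi)$. Since $\delta<1$, it suffices to prove that

$$\lim_{\beta\to\infty}\lambda_2(\bar B-\beta\Sigma)\le0. \tag{5.5}$$

If $\operatorname{rank}\Sigma\ge2$, the limit is $-\infty$. If $\Sigma=0$, then $\nu$ is almost surely constant. In that case (5.4) holds for $\bar B$, which therefore has two nonpositive eigenvalues.

Suppose that $\operatorname{rank}\Sigma=1$. The argument in this case is a variant of Frankel's trace argument [5]. A line meets the unit sphere in at most two points, so almost surely $\nu$ takes one of two values
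$$\nu_\pm=av\pm bw,$$
where $v,w$ are orthonormal, $a^2+b^2=1$, and $b>0$. The range of $\Sigma$ is $\mathbb Rw$.

The unit vector $\tau_\pm:=bv\mp aw$ is orthogonal to $\nu_\pm$, and $v=a\nu_\pm+b\tau_\pm$. Thus a matrix $B$ associated with $\nu_\pm$ satisfies $\langle Bv,v\rangle=b^2\langle B\tau_\pm,\tau_\pm\rangle$. If $e_3,\dots,e_n$ is an orthonormal basis of $\{v,w\}^\perp$, then (5.4) gives
$$b^{-2}\langle Bv,v\rangle+\sum_{j=3}^n\langle Be_j,e_j\rangle=\operatorname{tr}B\le0.$$
The left side is the same linear expression for both normals, so the inequality holds for $\bar B$. Hence some unit vector $z\perp w$ satisfies $\langle\bar Bz,z\rangle\le0$. The largest eigenvalue of the form $\bar B-\beta\Sigma$ on $\operatorname{span}\{z,w\}$ tends to $\langle\bar Bz,z\rangle$ as $\beta\to\infty$. This proves (5.5).

Lemma 5.1, with $e=g$, now gives $f\in C^2(W)$ such that $0<f<g\le r^2$ and $\lambda_2(\nabla^2f)<-2\delta$. Extend $f$ by zero outside $W$. It is continuous and satisfies (1.1) with $U=\operatorname{int}Y$ and $q=2$.

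A collar of the boundary provides a continuous map $Y\to\operatorname{int}Y$, homotopic in $Y$ to the identity, with arbitrarily small displacement. Compose it with the maps of Theorem 4.4. Since $\rho=r/\sqrt\delta$ can be chosen arbitrarily close to $1$, we obtain the maps in (i) and (ii). The unit ball and Remark 3.1 show that the number $1$ in (ii) is optimal. ∎

Gromov [6] also asks how the large-scale dimension of the part of a domain far from its boundary decreases as the mean curvature grows. The same method gives the exact dimension.

**THEOREM 5.4.** *Let $1\le m\le n-1$ be an integer and let $0<\varepsilon\le1$. Let $Y\subset\mathbb R^n$ be a closed $C^2$ domain with $H\ge m-1+\varepsilon$, and put $Y_1:=\{x\in Y:d(x)\ge1\}$. There is a continuous map $R:Y_1\to Y$, with displacement bounded by a constant depending only on $n$ and $\varepsilon$, whose image lies in a polyhedron of dimension at most $n-m-1$ in an open subset of $\operatorname{int}Y$.*

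*Proof.* Put $a:=1-\varepsilon/(2n)$, $W:=\{x\in Y:d(x)>a\}$, and $g:=\log(d/a)$ on $W$. Lemma 5.2 gives $d\le n/\varepsilon$. With $t=1$, it also gives the upper jets of $g$
$$\xi=\nu/d,\qquad A=-d^{-2}B,\qquad B:=d\,\mathrm{II}+\nu\otimes\nu.$$
Here $B\le\mathrm{Id}$ and $\operatorname{tr}B\ge a(m-1+\varepsilon)+1\ge m+\varepsilon/2$. Both inequalities pass to averages. They imply that the $(m+1)$st largest eigenvalue of any average of these matrices is at least $\varepsilon/(2n)$.

Consequently (5.1) holds with $q=m+1$, $\beta=0$, and $\delta=\varepsilon^3/(8n^3)$. Apply Lemma 5.1 with $e=g$, and extend the resulting function by zero. It satisfies (1.1) with $U=W\supset Y_1$ and is bounded above by $\log(2n/\varepsilon)$. Theorem 4.4(i) completes the proof. ∎

The dimension in Theorem 5.4 cannot be lowered. The product of the unit ball of $\mathbb R^{m+1}$ with $\mathbb R^{n-m-1}$ has $H=m$, and its set $Y_1$ is the axis $\mathbb R^{n-m-1}$, to which the argument of Remark 4.1 applies.
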